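# An interior proximal algorithm with an $O(1/k)$ last-iterate rate for monotone variational inequalities on bounded convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior proximal methods are usually analyzed through an induced proximal distance. We show that this hypothesis limits their speed on monotone variational inequalities. In dimension at least two, and with a constant parameter, no strongly convex proximal distance that has an induced distance guarantees a gap of smaller order than $k^{-1/2}$ at the $k$-th iterate. We prove that the logarithmic-quadratic method attains this order on polytopes. On every bounded open convex set we construct, from the Funk metric of a surrounding ball, a strongly convex proximal distance for which the same algorithm has gap $O(1/k)$. This order is optimal among strongly convex distances. The construction covers the $\ell_p$ norms with $1<p\le2$ and uses no averaging, restarts or parameter schedule. The gap still tends to zero when the errors merely tend to zero. For Lipschitz mappings, two evaluations per iteration give the rate $O(1/k)$, and the same iteration converges linearly under an error bound.

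## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $T:\mathbb R^n\rightrightarrows\mathbb R^n$. The variational inequality problem (VIP) asks for $x^*\in\bar C$ and $u^*\in T(x^*)$ with
$$\langle u^*,c-x^*\rangle\ge0\qquad\forall c\in\bar C. \tag{1.1}$$
An interior proximal method passes from $x^{k-1}\in C$ to $x^k\in C$ and $u^k\in T(x^k)$ such that
$$u^k+\lambda\nabla_1d(x^k,x^{k-1})=e^k, \tag{1.2}$$
where $\lambda>0$, $d$ is a proximal distance and $e^k$ is an error.

Auslender and Teboulle [3] unified the classical choices of $d$ by requiring an *induced* proximal distance $H$, which serves as a Lyapunov function. Papa Quiroz, Mallma Ramirez and Oliveira [22] carried this approach to pseudomonotone and quasimonotone mappings. Their analysis needs summable errors and conditions on $H$ at the boundary, and these conditions differ for linear and nonlinear constraints. It gives no rate. Their paper also asks whether a forward-backward variant is possible.

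We ask how fast (1.2) can be, and which distance achieves that speed. We treat monotone mappings on bounded sets, and measure accuracy at the iterate itself by
$$\operatorname{Gap}(x,u)=\max_{c\in\bar C}\langle u,x-c\rangle .$$

For the Euclidean proximal and extragradient methods, the last-iterate rate has exact order $k^{-1/2}$; see Gu and Yang [15], Golowich et al. [14] and Cai et al. [8]. Averaged iterates attain $O(1/k)$ for the weaker Minty gap, also in non-Euclidean geometries [2, 20]. Halpern-type anchoring attains $O(1/k)$ at the last iterate [9, 17, 28], and Suh et al. [24] allow state-dependent anchoring weights. These anchored methods are Euclidean and are not interior methods. In the entropic geometry, the last iterate of optimistic multiplicative weights can be arbitrarily slow [6], although a modified scheme attains $O(\log n/k)$ for games with linear utilities [7]. A smoothed Frank-Wolfe method attains $k^{-1/2}$ up to logarithms [10]. We know of no earlier strongly convex interior distance for which (1.2) itself has a dimension-free $O(1/k)$ gap.

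Our contributions, all for bounded $C$, maximal monotone $T$ and constant $\lambda$, are as follows.

- For every such $C$ we construct a strongly convex proximal distance for which the exact method satisfies $\operatorname{Gap}(x^k,u^k)\le6\lambda/(k+3)$ (Theorem 4.2). No condition on the boundary is needed. No strongly convex distance gives a better order (Proposition 6.4).
- For $n\ge2$ this rate is impossible in the framework of [3, 22]. A distance that has an induced distance, and is strongly convex near the starting point, has worst-case gap at least of order $k^{-1/2}$ (Theorem 6.2). The logarithmic-quadratic method attains that order on polytopes (Theorem 6.3).
- Errors tending to zero suffice for the gap to tend to zero (Theorem 4.4). With only small relative errors, the whole sequence converges if the norm is Euclidean (Theorem 4.5). It converges linearly under an error bound for every admissible norm (Theorem 4.6).
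- If $T$ is $L$-Lipschitz and $C$ lies in a ball of radius $R$, an extragradient version has gap $O(\kappa LR^2/k)$, where $\kappa$ is the smoothness constant of the dual norm. On the simplex, with $L$ measured in $\ell_1$, this gives $O(L\log n/k)$. The plain forward-backward iteration, tuned for $N$ steps, reaches $O(LR^2\sqrt{\kappa/N})$ (Section 5).

We replace $H$ by the regularized gap function of Fukushima [13] and Wu et al. [26]. Our distance is asymmetric even for infinitesimal steps: each move makes a further move in the same direction more expensive, and this forces the regularized gap to decrease. The mechanism is related to the decay of the gap along best response dynamics (Hofbauer and Sandholm [16]) and to contracting-point methods for minimization [11]. For translation invariant distances, Laude and Patrinos [18] proved that the corresponding dual quantity does not increase.

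Section 2 constructs the distance, and Section 3 states the algorithm. Section 4 contains the convergence results, and Section 5 the explicit variants. Section 6 gives the lower bounds and treats the logarithmic-quadratic method.

## 2. Basic results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a possibly different norm and $\|\cdot\|_*$ for its dual. The solution set of (1.1) is $S$, the domain of $T$ is $D(T)$, and $N_{\bar C}$ is the normal cone mapping. We assume throughout:

**(H1)** $C$ is bounded, $T$ is maximal monotone and $D(T)\cap C\ne\emptyset$.

**(H2)** $\|\cdot\|$ is differentiable away from $0$, and $f=\frac12\|\cdot\|_*^2$ is differentiable with
$$f(\xi+\eta)\le f(\xi)+\langle\nabla f(\xi),\eta\rangle+\tfrac\kappa2\|\eta\|_*^2\qquad\forall\xi,\eta .$$

Necessarily $\kappa\ge1$. One can take $\kappa=1$ for the Euclidean norm, and $\kappa=1/(p-1)$ for the $\ell_p$ and Schatten $p$-norms with $1<p\le2$; see [5]. A continuous monotone $T:\bar C\to\mathbb R^n$ is covered by (H1) after adding $N_{\bar C}$, which changes neither $S$ nor the values on $C$.

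By a translation and a dilation we assume that **$C$ lies in the unit ball of $\|\cdot\|$**. If the original radius is $R$, then $T$ is multiplied by $R$. This preserves the gap and turns a Lipschitz constant $L$ into $LR^2$.

**Lemma 2.1.** *Let $A\ge1$, $\omega\ge0$ and $a_k\ge0$. If $a_1\le1$ and $a_k+a_k^{3/2}/A\le a_{k-1}+\omega^3/A$ for $2\le k\le N$, then $\sqrt{a_k}\le6A/k+\omega$ for $1\le k\le N$.*

*Proof.* Put $K=6A$ and $b_k=K/k+\omega$. For $k\ge2$,
$$b_{k-1}^2-b_k^2\le\frac{6K^2}{k^3}+\frac{4K\omega}{k^2}\le\frac{b_k^3-\omega^3}{A}.$$
Since $a\mapsto a+a^{3/2}/A$ is increasing, induction gives $a_k\le b_k^2$. ∎

**Lemma 2.2** (Xu [27]). *Suppose $0\le a_k\le(1-t_k)a_{k-1}+t_kb_k+c_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$, $\limsup b_k\le0$, $c_k\ge0$ and $\sum c_k<\infty$. Then $a_k\to0$.*

### 2.1. Proximal distances

The next two definitions follow [3, 22].

**Definition 2.3.** A function $d:\mathbb R^n\times C\to[0,+\infty]$ is a *proximal distance* if, for each $y\in C$:

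- $d(\cdot,y)$ is proper, lower semicontinuous, strictly convex, coercive, and continuously differentiable on $C$;
- its domain lies in $\bar C$, and the domain of its subdifferential is $C$;
- $d(y,y)=0$.

It is *strongly convex with modulus $\alpha$* if $d(\cdot,y)$ is so for every $y\in C$.

**Definition 2.4.** A function $H:C\times C\to[0,\infty)$ is an *induced proximal distance* for $d$ if $H(a,a)=0$ and
$$\langle\nabla_1d(b,a),z-b\rangle\le H(z,a)-H(z,b)\qquad\forall a,b,z\in C. \tag{2.1}$$

**Proposition 2.5.** *The following hold.*

*(a) $S$ is nonempty, compact and convex. Moreover $\langle u,x-c\rangle\ge0$ for all $x\in C$, $u\in T(x)$ and $c\in S$.*

*(b) If $x^k\in C$, $u^k\in T(x^k)$ and $\operatorname{Gap}(x^k,u^k)\to0$, then every cluster point of $\{x^k\}$ lies in $S$.*

*(c) For every proximal distance, every $x^{k-1}\in C$ and every $e^k$, equation (1.2) has a unique solution $x^k\in C$.*

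*Proof.* A sum of two maximal monotone mappings is maximal monotone when the domain of one meets the interior of the domain of the other. A maximal monotone mapping with bounded domain is surjective. See [23, Chapter 12] for both facts. Applying them to $T+N_{\bar C}$ and to $T+\lambda\partial_1d(\cdot,x^{k-1})$ gives (a) and (c).

For (b), every $(c,v)$ in the graph of $T+N_{\bar C}$ satisfies $\langle v,c-x^k\rangle\ge-\operatorname{Gap}(x^k,u^k)$. Pass to the limit and use maximality. ∎

### 2.2. The Funk proximal distance

For $\|y\|\le1$, let $F_y$ be the gauge and $\sigma_y$ the support function of $\{v:\|y+v\|\le2\}$:
$$F_y(v)=\inf\{t>0:\|y+v/t\|\le2\},\qquad \sigma_y(\xi)=2\|\xi\|_*-\langle\xi,y\rangle .$$
Thus $F$ is the Funk metric of the ball of radius 2; see [21]. The set above lies between the balls of radii 1 and 3, so
$$\tfrac13\|v\|\le F_y(v)\le\|v\|,\qquad\|\xi\|_*\le\sigma_y(\xi)\le3\|\xi\|_* . \tag{2.2}$$
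Put $q_y=\frac12F_y^2$. Its conjugate is $\frac12\sigma_y^2$. In the Euclidean case,
$$F_y(v)=\frac{\langle y,v\rangle+\sqrt{\langle y,v\rangle^2+(4-|y|^2)|v|^2}}{4-|y|^2}.$$

**Lemma 2.6.** *Let $\|x\|,\|y\|\le1$.*

*(a) $q_y$ is continuously differentiable and strongly convex for $\|\cdot\|$, with modulus $1/(15\kappa)$.*

*(b) Put $\delta=x-y$, $t=F_y(\delta)$ and $\xi=\nabla q_y(\delta)$. Then $t<1$ and*
$$\langle\xi,\delta\rangle=t^2,\qquad\sigma_y(\xi)=t,\qquad\sigma_x(\xi)=t(1-t).$$
*The function $v\mapsto\langle\xi,v\rangle-q_x(v)$ attains its maximum $\frac12t^2(1-t)^2$ at $v=(1-t)^2\delta$.*

*Proof.* (a) The ball has a unique supporting hyperplane at each boundary point. Hence $F_y$ is differentiable away from $0$, and the convex function $q_y$ is continuously differentiable.

For $\xi\ne0$, let $\Delta\ge0$ be the first-order Taylor remainder of $\|\cdot\|_*$ at $\xi$ with increment $\eta$. The remainder of $\frac12\|\cdot\|_*^2$ is $\frac12(\|\xi+\eta\|_*-\|\xi\|_*)^2+\|\xi\|_*\Delta$. So (H2) gives $\|\xi\|_*\Delta\le\frac\kappa2\|\eta\|_*^2$. The remainder of $\frac12\sigma_y^2$ is therefore
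$$\tfrac12\big(\sigma_y(\xi+\eta)-\sigma_y(\xi)\big)^2+2\sigma_y(\xi)\Delta\le\big(\tfrac92+3\kappa\big)\|\eta\|_*^2\le\tfrac{15\kappa}2\|\eta\|_*^2 .$$
The same bound holds at $\xi=0$ by (2.2). The duality between smoothness and strong convexity proves (a).

(b) We have $t<1$ because $\|x\|<2$. Euler's identity gives $\langle\xi,\delta\rangle=t^2$, and Fenchel's equality then gives $\sigma_y(\xi)=t$. Next,
$$\sigma_x(\xi)=\sigma_y(\xi)-\langle\xi,\delta\rangle=t(1-t),$$
and the maximum in question is $\frac12\sigma_x(\xi)^2$. The case $\delta=0$ is trivial. Otherwise $s=y+\delta/t$ has norm 2 and $s-x=(1-t)\delta/t$, so $F_x(\delta)=t/(1-t)$. Substitution shows that $(1-t)^2\delta$ attains the maximum. ∎

To keep the iterates in $C$ we use *constraint functions* $\psi_1,\dots,\psi_m$. These are concave and continuous on $\bar C$, and positive and continuously differentiable on $C$. They satisfy $\min_i\psi_i=0$ on the boundary, and
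$$\sum_i\big(\psi_i(x)-\psi_i(y)\big)^2\le\tfrac1{18}\|x-y\|^2 . \tag{2.3}$$
Lipschitz functions with the other properties satisfy (2.3) after multiplication by a small constant.

**Lemma 2.7.** *Constraint functions exist for every $C$, even with $m=1$.*

*Proof.* We use the regularized distance of Lieberman [19]. The function $\rho(x)=\min_{|v|=1}\max_{c\in\bar C}\langle v,c-x\rangle$ is concave and 1-Lipschitz for $|\cdot|$. It is positive on $C$ and zero on the boundary. Let $\chi$ be a smooth probability density supported in the Euclidean unit ball, and put
$$\Phi(x,s)=\int\rho(x+sv/2)\chi(v)\,dv .$$
This function is jointly concave, 1-Lipschitz in $x$, $\frac12$-Lipschitz in $s$, and smooth for $s\neq0$.

Hence $s=\Phi(x,s)$ has a unique solution $\psi(x)$, which is 2-Lipschitz and has the sign of $\rho(x)$. Its hypograph $\{s\le\Phi(x,s)\}$ is convex, and it is smooth on $C$ by the implicit function theorem. A small multiple of $\psi$ satisfies (2.3). ∎

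**Definition 2.8.** Let $\varphi(\tau)=2\tau-1-\log(2\tau)$ for $0<\tau\le\frac12$, and $\varphi(\tau)=0$ for $\tau\ge\frac12$. The *Funk proximal distance* is
$$d(x,y)=q_y(x-y)+B(x,y),\qquad B(x,y)=\sum_i\psi_i(y)^2\,\varphi\Big(\frac{\psi_i(x)}{\psi_i(y)}\Big),$$
for $x,y\in C$, with $d(x,y)=+\infty$ for $x\notin C$.

The barrier $B$ has the second order homogeneous form of [4], but it acts only when a constraint value is more than halved.

**Lemma 2.9.** *The function $d$ is a proximal distance, strongly convex with modulus $1/(15\kappa)$, and $B(\cdot,y)$ vanishes on $\frac12(y+\bar C)$. For $x,y\in C$, put $\zeta=\nabla_1B(x,y)$ and $\varepsilon=\max_{c\in\bar C}\langle\zeta,c-x\rangle$. Then*
$$0\le\varepsilon\le\tfrac12F_y(x-y)^2,\qquad\varepsilon+B(x,y)\le\langle\zeta,x-y\rangle. \tag{2.4}$$

*Proof.* The function $\varphi$ is convex, nonincreasing and continuously differentiable, and $\varphi(0^+)=+\infty$. Hence $B(\cdot,y)$ is convex and continuously differentiable on $C$, and it tends to $+\infty$ at the boundary. Concavity gives $\psi_i(\frac12(y+c))\ge\frac12\psi_i(y)$ for $c\in\bar C$, so $B(\cdot,y)$ vanishes on $\frac12(y+\bar C)$. With Lemma 2.6(a), this proves the first sentence.

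Put $\tau_i=\psi_i(x)/\psi_i(y)$ and $\mu_i=\psi_i(y)(1/\tau_i-2)_+$. Then $\zeta=-\sum_i\mu_i\nabla\psi_i(x)$. For $c\in\bar C$, concavity gives
$$\langle\zeta,c-x\rangle\le\sum_i\mu_i\psi_i(x)=\sum_i\psi_i(y)^2(1-2\tau_i)_+\le\sum_i\big(\psi_i(y)-\psi_i(x)\big)^2 .$$
Now (2.3) and (2.2) give the first part of (2.4). For the second, convexity yields
$$0=B\big(\tfrac12(y+c),y\big)\ge B(x,y)+\tfrac12\langle\zeta,y-x\rangle+\tfrac12\langle\zeta,c-x\rangle .$$
Maximize over $c$ and use $B\ge0$. ∎

## 3. Inexact proximal method

In Sections 3–5, $d$ is the Funk proximal distance. For $y\in C$ and $u\in\mathbb R^n$, define the regularized gap
$$\Gamma(y,u)=\max_c\big\{\lambda^{-1}\langle u,y-c\rangle-d(c,y)\big\}\ge0,$$
and let $P(y,u)\in C$ be the unique maximizer. Computing $P(y,u)$ is a strongly convex program that does not involve $T$.

**Inexact algorithm**

**Initialization:** Choose $\lambda>0$, tolerances $\eta_k\in[0,\frac15]$, a point $x^0\in C\cap D(T)$ and $u^0\in T(x^0)$.

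**Main steps:** For $k\ge1$, put $w^k=P(x^{k-1},u^{k-1})$. Find $x^k\in C$ and $u^k\in T(x^k)$ satisfying (1.2), where $\theta_k:=\|e^k\|_*/\lambda$ obeys
$$\theta_k^2\le\frac{\|x^k-w^k\|^2}{(40\kappa)^2}+\eta_k^2 . \tag{3.1}$$

**Stop criterion:** Finish when $\operatorname{Gap}(x^k,u^k)$ is below the desired accuracy.

In the analysis we let the algorithm run indefinitely.

**Remark 3.1.** The iterates exist by Proposition 2.5(c). If only the absolute test $\|e^k\|_*\le\lambda\eta_k$ is used, then $w^k$ need not be computed.

**Lemma 3.2.** *For $x\in C$, $c\in\bar C$ and $0<\tau\le\frac12$,*
$$\Gamma(x,u)\ge\frac\tau\lambda\langle u,x-c\rangle-\frac{\tau^2}2F_x(c-x)^2 . \tag{3.2}$$
*If $\Gamma(x,u)\le1$, then $\operatorname{Gap}(x,u)\le\frac94\lambda\sqrt{\Gamma(x,u)}$.*

*Proof.* Test the definition of $\Gamma$ at $x+\tau(c-x)$, where the barrier vanishes. For the second claim, use $F_x(c-x)\le1$ and take $\tau=\frac12\sqrt{\Gamma(x,u)}$. If $\Gamma(x,u)=0$, let $\tau\to0$ instead. ∎

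## 4. Convergence results

We use the notation
$$\delta^k=x^k-x^{k-1},\qquad t_k=F_{x^{k-1}}(\delta^k),\qquad \xi^k=\nabla q_{x^{k-1}}(\delta^k),\qquad\Gamma_k=\Gamma(x^k,u^k),$$
$$r_k=\|w^{k+1}-x^k-(1-t_k)^2\delta^k\| .$$
Let $\zeta^k$ and $\varepsilon_k$ be the quantities of Lemma 2.9 at $(x^k,x^{k-1})$. With $\bar e^k=e^k/\lambda$, equation (1.2) reads
$$-u^k/\lambda=\xi^k+\zeta^k-\bar e^k . \tag{4.1}$$

### 4.1. Rate of the last iterate

**Proposition 4.1.** *For arbitrary errors and every $k\ge1$,*
$$\Gamma_k+\frac{t_k^3}4+\frac{\|x^k-w^k\|^2}{30\kappa}+\frac{r_k^2}{60\kappa}\le\Gamma_{k-1}+24\kappa\theta_k^2, \tag{4.2}$$
$$\Gamma_k\le\tfrac32t_k^2+9\theta_k^2 . \tag{4.3}$$
*Moreover, $\Gamma_k\le1$ whenever $\theta_k\le\frac14$.*

*Proof.* Drop the index $k$. Write $x=x^k$, $y=x^{k-1}$, $M=15\kappa$ and $a=\frac12t^2-\langle\bar e,\delta\rangle$.

We first bound $\Gamma_{k-1}$ from below. By (4.1), Lemma 2.6(b) and (2.4),
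$$\lambda^{-1}\langle u^k,y-x\rangle-d(x,y)=a+\langle\zeta,\delta\rangle-B(x,y)\ge a+\varepsilon .$$
Monotonicity gives $\langle u^k,y-x\rangle\le\langle u^{k-1},y-x\rangle$. The problem defining $\Gamma_{k-1}$ is strongly concave with maximizer $w^k$. Therefore
$$a+\varepsilon\le\Gamma_{k-1}-\frac{\|x-w^k\|^2}{2M}. \tag{4.4}$$

Next we bound $\Gamma_k$ from above. Put $v=w^{k+1}-x$. Since $\langle\zeta,v\rangle\le\varepsilon$ and $B\ge0$,
$$\Gamma_k\le\varepsilon+\langle\xi-\bar e,v\rangle-q_x(v). \tag{4.5}$$
Lemma 2.6 gives
$$\langle\xi,v\rangle-q_x(v)\le\tfrac12t^2(1-t)^2-\frac{r^2}{2M}.$$
Also $-\langle\bar e,v\rangle\le-(1-t)^2\langle\bar e,\delta\rangle+\theta r$, and $\theta r\le M\theta^2+r^2/(4M)$. Hence
$$\Gamma_k+\frac{r^2}{4M}\le\varepsilon+(1-t)^2a+M\theta^2 . \tag{4.6}$$

By (2.2), $a\ge\frac12t^2-3t\theta\ge\frac14t^2-9\theta^2$. Since $t\le2t-t^2\le1$, it follows that
$$a-(1-t)^2a\ge\tfrac14t^3-9\theta^2 .$$
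Combining this with (4.4), (4.6) and $M+9\le24\kappa$ proves (4.2).

Finally, (4.5), (2.4) and (2.2) give
$$\Gamma_k\le\varepsilon+\tfrac12\sigma_x(\xi-\bar e)^2\le\tfrac12t^2+\tfrac12\big(t(1-t)+3\theta\big)^2 .$$
This implies both remaining claims. ∎

**Theorem 4.2.** *Assume (H1) and (H2). If $e^k=0$ for all $k$, then*
$$\operatorname{Gap}(x^k,u^k)\le\frac{6\lambda}{k+3}\qquad\forall k\ge1 .$$

*Proof.* Put $E_k=\frac12t_k^2+\varepsilon_k$, so that $E_k\le t_k^2\le1$. By (4.4) at step $k+1$ and (4.6) at step $k$,
$$E_{k+1}\le\Gamma_k\le\varepsilon_k+\tfrac12t_k^2(1-t_k)^2\le E_k-\tfrac12t_k^3\le E_k-\tfrac12E_k^{3/2}.$$
Thus $E_{k+1}^{-1/2}\ge E_k^{-1/2}+\frac14$ as long as $E_{k+1}>0$. It follows that $\sqrt{E_k}\le4/(k+3)$. By (4.1),
$$\lambda^{-1}\operatorname{Gap}(x^k,u^k)\le\sigma_{x^k}(\xi^k)+\varepsilon_k\le t_k(1-t_k)+\tfrac12t_k^2\le t_k\le\sqrt{2E_k}. \qquad∎$$

**Remark 4.3.** The mechanism is easiest to see when $B$ is replaced by the indicator function of $\bar C$. The method is then no longer interior, but arbitrary parameters $\lambda_k>0$ are allowed.

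An exact step gives $-\lambda_k\xi^k\in(T+N_{\bar C})(x^k)$. So the gap is at most $g_k:=\lambda_k\sigma_{x^k}(\xi^k)=\lambda_kt_k(1-t_k)$. For $k\ge2$, monotonicity gives
$$\lambda_kt_k^2\le\lambda_{k-1}\langle\xi^{k-1},\delta^k\rangle\le g_{k-1}t_k .$$
Hence $1/g_k\ge1/g_{k-1}+1/\lambda_k$ whenever $t_k>0$. The gap is therefore at most $\big(\sum_{j\le k}1/\lambda_j\big)^{-1}$.

**Theorem 4.4.** *Assume (H1) and (H2). For all $0\le j<k$, the inexact algorithm satisfies*
$$\operatorname{Gap}(x^k,u^k)\le\lambda\Big(\frac{150}{k-j}+15\,\kappa^{1/3}\max_{j<i\le k}\eta_i^{2/3}\Big).$$
*If $\eta_k\to0$, the gap tends to zero and every cluster point solves the VIP. If $\eta_k=O(k^{-3/2})$, the gap is $O(1/k)$.*

*Proof.* Since $\|x^k-w^k\|\le2$, condition (3.1) gives $\theta_k\le\frac14$. So $\Gamma_k\le1$ for $k\ge1$. The same condition gives
$$25\kappa\theta_k^2\le\frac{\|x^k-w^k\|^2}{60\kappa}+25\kappa\eta_k^2 .$$
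Therefore (4.2) implies
$$\Gamma_k+\frac{t_k^3}4+\theta_k^2+\frac{\|x^k-w^k\|^2+r_k^2}{60\kappa}\le\Gamma_{k-1}+25\kappa\eta_k^2 . \tag{4.7}$$
By (4.3) and $\theta_k\le\frac14$,
$$\Gamma_k^{3/2}\le\sqrt2\big((\tfrac32)^{3/2}t_k^3+27\theta_k^3\big)\le11\big(\tfrac14t_k^3+\theta_k^2\big).$$
Lemma 2.1, applied to $a_i=\Gamma_{j+i}$ with $A=11$, yields
$$\sqrt{\Gamma_k}\le\frac{66}{k-j}+\Big(275\kappa\max_{j<i\le k}\eta_i^2\Big)^{1/3}. \tag{4.8}$$
Lemma 3.2 now gives the estimate. For the other claims, take $j=\lfloor k/2\rfloor$ and use Proposition 2.5(b). ∎

### 4.2. Convergence of the whole sequence

In this subsection $\eta_k=0$, so only the relative error in (3.1) is allowed. Proposition 2.5(a), (4.1) and (2.4) give
$$\langle\xi^k-\bar e^k,x^k-c\rangle\le\varepsilon_k\le\tfrac12t_k^2\qquad\forall c\in S. \tag{4.9}$$

**Theorem 4.5.** *Assume (H1), let $\|\cdot\|$ be the Euclidean norm, and let $\eta_k=0$. Then $\{x^k\}$ converges to a point of $S$.*

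*Proof.* All cluster points lie in $S$ by Theorem 4.4. If $\sum t_k<\infty$, the sequence converges because $|\delta^k|\le3t_k$. So suppose $\sum t_k=\infty$.

By (4.7) and (4.8), $t_k\to0$ and $\sum_{i>k}\theta_i^2\le(66/k)^2$. Thus $\sum_{k<i\le2k}\theta_i\le66/\sqrt k$. Summing over dyadic blocks gives $\sum\theta_k<\infty$.

Let $c$ be the element of $S$ of least norm. If $t_k>0$, put $s=x^{k-1}+\delta^k/t_k$, so that $|s|=2$. The vector $\xi^k$ is normal to the ball at $s$, so $\xi^k=\beta s$ with $\beta>0$. Also $t_k=\sigma_{x^{k-1}}(\xi^k)\le6\beta$. Hence (4.9) gives
$$t_k\langle s,x^k-c\rangle\le3t_k^2+12\theta_k .$$
Take the inner product of $x^k-c=(1-t_k)(x^{k-1}-c)+t_ks-t_kc$ with $x^k-c$. This yields
$$|x^k-c|^2\le(1-t_k)|x^{k-1}-c|^2+2t_k\big(3t_k+\langle c,c-x^k\rangle\big)+24\theta_k ,$$
which also holds when $t_k=0$. By the choice of $c$, we have $\limsup\langle c,c-x^k\rangle\le0$. Lemma 2.2 shows that $x^k\to c$. ∎

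The proof shows that the Euclidean Funk step acts like an anchored step with weight $t_k$. Nevertheless, no restart is needed for linear convergence. Let $\Pi$ be the Euclidean projection onto $\bar C$, and consider the error bound:

**(H3)** There is $K_0$ such that $\operatorname{dist}(x,S)\le K_0|x-\Pi(x-u)|$ for all $x\in C$ and $u\in T(x)$.

On a bounded set, (H3) holds if $T$ is affine and $\bar C$ is a polytope, or if $T$ is Lipschitz and strongly monotone; see [12].

**Theorem 4.6.** *Assume (H1)–(H3) and let $\eta_k=0$. Then the gap converges R-linearly to zero, and $\{x^k\}$ converges R-linearly to a point of $S$.*

*Proof.* The point $c=\Pi(x-u)$ satisfies $\langle u,x-c\rangle\ge|x-c|^2$. Use (3.2) with a small fixed $\tau$, together with (H3). This gives a constant $K$ such that $\operatorname{dist}(x^k,S)\le K\sqrt{\Gamma_k}$, where the distance is measured in $\|\cdot\|$.

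Fix an integer $N\ge3K+1$ and put $\beta=1/(200\sqrt{\kappa N})$. We claim that
$$\Gamma_{k+N}\le(1-\beta^2)\Gamma_k\qquad\forall k\ge1. \tag{4.10}$$
Suppose not, and put $l=k+N$, $s=\sqrt{\Gamma_k}$ and $t=t_l$. By (4.7), $\{\Gamma_j\}$ is nonincreasing, so $s>0$. Also $\Gamma_k-\Gamma_l<\beta^2s^2$, and hence $\theta_l\le\beta s$. By (4.3), $(1-10\beta^2)s^2\le\frac32t^2$. Thus $s\le2t$ and $\theta_l\le t/100$.

The steps between $k$ and $l$ are nearly equal. Indeed, the definition of $r_j$ gives
$$\|\delta^{j+1}-\delta^j\|\le\|x^{j+1}-w^{j+1}\|+r_j+6t_j^2 .$$
Square, use $t_j^4\le t_j^3$ and sum (4.7) to obtain
$$\sum_{k<j<l}\|\delta^{j+1}-\delta^j\|^2\le432\kappa\beta^2s^2 .$$
By the Cauchy-Schwarz inequality, $\|\delta^j-\delta^l\|\le21\beta\sqrt{\kappa N}\,s\le t/4$ for $k<j\le l$.

Choose $c\in S$ with $\|x^k-c\|\le Ks\le2Kt$. Then
$$\|x^l-c-N\delta^l\|\le(2K+N/4)\,t .$$
Lemma 2.6(b) and (2.2) give $\langle\xi^l-\bar e^l,\delta^l\rangle\ge0.97t^2$ and $\|\xi^l-\bar e^l\|_*\le1.01t$. Consequently
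$$\langle\xi^l-\bar e^l,x^l-c\rangle\ge\big(0.97N-1.01(2K+N/4)\big)t^2>\tfrac12t^2 .$$
This contradicts (4.9) and proves (4.10).

Thus $\Gamma_k$ decays geometrically. So do the gap, by Lemma 3.2, and the steps, because $t_k^3\le4\Gamma_{k-1}$. The limit lies in $S$ by Proposition 2.5(b). ∎

## 5. Explicit algorithms for Lipschitz mappings

Let $T:\bar C\to\mathbb R^n$ be monotone with $\|T(x)-T(y)\|_*\le L\|x-y\|$, and put $u^k=T(x^k)$.

### 5.1. Extragradient algorithm

**Initialization:** Choose $x^0\in C$ and $\lambda\ge40\kappa L$.

**Main steps:** Set $w^k=P(x^{k-1},T(x^{k-1}))$ and $x^k=P(x^{k-1},T(w^k))$.

**Corollary 5.1.** *The iterates satisfy $\operatorname{Gap}(x^k,T(x^k))\le150\lambda/k$. They converge to a solution if the norm is Euclidean. Under (H3), they converge R-linearly for every norm satisfying (H2).*

*Proof.* Equation (1.2) holds with $e^k=T(x^k)-T(w^k)$, so (3.1) holds with $\eta_k=0$. Apply Theorems 4.4–4.6. ∎

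**Example 5.2.** Let $C=\{x>0:\sum x_i<1\}$ with $n\ge3$, and suppose $\|T(x)-T(y)\|_\infty\le L_1\|x-y\|_1$. Take the $\ell_p$ norm with $p=1+1/\log n$. Then $\kappa=\log n$, and $L=e^2L_1$ is a Lipschitz constant. With $\lambda=40\kappa L$, the $k$-th iterate has gap $O(L_1\log n/k)$, whether or not $T$ is affine.

### 5.2. Forward-backward algorithm

**Initialization:** Choose $x^0\in C$ and $\lambda\ge13L$.

**Main steps:** Set $x^k=P(x^{k-1},T(x^{k-1}))$.

With the Euclidean distance, this iteration moves away from the solution when $T$ is a rotation field, for every step size. With the Funk distance it reaches any prescribed accuracy.

**Theorem 5.3.** *The iterates satisfy*
$$\operatorname{Gap}(x^k,T(x^k))\le\frac{311\lambda}k+\frac{3000\kappa L^2}\lambda .$$
*In particular, $\lambda=13L\sqrt{\kappa N}$ gives gap $O(L\sqrt{\kappa/N})$ at $x^N$.*

*Proof.* Here $e^k=T(x^k)-T(x^{k-1})$, so $\theta_k\le3Lt_k/\lambda\le\frac14$. Put $b=216\kappa L^2/\lambda^2$. Proposition 4.1 gives $\Gamma_k\le\min\{1,2t_k^2\}$ and
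$$\Gamma_k+\tfrac14t_k^3\le\Gamma_{k-1}+bt_k^2\le\Gamma_{k-1}+\tfrac18t_k^3+10b^3 .$$
Since $\Gamma_k^{3/2}\le\frac{23}8t_k^3$, Lemma 2.1 applies with $A=23$ and $\omega=230^{1/3}b$. Lemma 3.2 completes the proof. ∎

## 6. Limits of other proximal distances

### 6.1. Distances with an induced proximal distance

Let $d$ be any proximal distance with an induced distance $H$, and write $g(b,a)=\nabla_1d(b,a)$. We need strong convexity only near the starting point. We assume that, for some $\alpha,r>0$, the closed Euclidean ball $U_2$ of center $x^0$ and radius $2r$ lies in $C$, and
$$\langle g(b,a),b-a\rangle\ge\alpha|b-a|^2\qquad\forall a,b\in U_2 . \tag{6.1}$$
This holds, for instance, if $d$ is $C^2$ near $(x^0,x^0)$ and $\nabla^2_{11}d(x^0,x^0)$ is positive definite.

Let $U_1$ be the concentric closed ball of radius $r$. Denote the slack in (2.1) by
$$A_{a,b}(z)=H(z,a)-H(z,b)-\langle g(b,a),z-b\rangle\ge0 .$$
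The first step of the next proof is a discrete counterpart of [1, Theorem 3.1].

**Lemma 6.1.** *(a) $A_{a,b}(z)\le3\langle g(b,a),b-a\rangle$ for all $a,z\in U_1$ and $b\in C$.*

*(b) $H(z,x)\ge\frac\alpha2|z-x|^2$ for all $z,x\in U_2$.*

*Proof.* (a) If an affine function $f$ is nonnegative on a ball of center $a$ and radius $r'$, then
$$f(z)\le(1+|z-a|/r')f(a). \tag{6.2}$$
The sum $A_{a,b}+A_{b,a}$ is affine and nonnegative on $C$. Its value at $a$ is $\langle g(b,a),b-a\rangle$, which is $o(|b-a|)$ as $b\to a$. Hence $A_{a,b}(z)=o(|b-a|)$ for fixed $a,z\in C$.

Let $z=\tau z_1+(1-\tau)z_2$ with $z_1,z_2\in C$ and $\tau\in[0,1]$. Put $\Phi=\tau H(z_1,\cdot)+(1-\tau)H(z_2,\cdot)-H(z,\cdot)$. Then
$$\Phi(a)-\Phi(b)=\tau A_{a,b}(z_1)+(1-\tau)A_{a,b}(z_2)-A_{a,b}(z).$$
So $\Phi$ has derivative zero at every point of $C$, and is constant. The same identity now shows that every $A_{a,b}$ is affine. Finally,
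$$A_{a,b}(a)=\langle g(b,a),b-a\rangle-H(a,b)\le\langle g(b,a),b-a\rangle ,$$
and (6.2) proves (a).

(b) Sum (2.1) along the points $x+\frac iN(z-x)$, $0\le i\le N$. By (6.1), this gives $H(z,x)\ge\frac{N-1}{2N}\alpha|z-x|^2$. Let $N\to\infty$. ∎

**Theorem 6.2.** *Let $n\ge2$ and let $C$ be bounded. Let $d$ have an induced proximal distance and satisfy (6.1), and fix $\lambda,L>0$. Then there is $\gamma>0$ with the following property. For every $N$, some affine monotone $T$ with Lipschitz constant at most $L$ satisfies*
$$\operatorname{Gap}(x^k,T(x^k))\ge\gamma/\sqrt N\qquad\text{for }1\le k\le N .$$
*This holds for the exact method (1.2), and for the extragradient and forward-backward iterations formed with $d$.*

*Proof.* By Lemma 6.1(a),
$$H(z,x^0)=A_{x^0,z}(z)\le3\langle g(z,x^0),z-x^0\rangle\qquad\forall z\in U_1 .$$
So $H(\cdot,x^0)$ is bounded on $U_1$ by some $H_0$, and tends to zero at $x^0$. Choose $c$ with $0<\rho:=|c-x^0|\le r/2$ and $H(c,x^0)\le\alpha r^2/16$.

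Let $E$ be a two-dimensional subspace containing $c-x^0$. Let $J$ act as a quarter turn on $E$ and as zero on $E^\perp$. Put
$$T(x)=\frac{\tau}{\sqrt N}J(x-c),\qquad \vartheta=\frac{\tau\operatorname{diam}C}{\lambda\sqrt N},\qquad\Delta=\frac{5N\vartheta^2}\alpha ,$$
where the diameter is Euclidean. Choose $\tau>0$, independently of $N$, so small that $T$ is $L$-Lipschitz, $\vartheta<\alpha r$ and $\Delta\le\alpha\rho^2/16$.

In each of the three methods, $g^j:=g(x^j,x^{j-1})=-T(p^j)/\lambda$ for some $p^j\in\{x^j,w^j,x^{j-1}\}$. Thus $g^j\in E$, $|g^j|\le\vartheta$ and $\langle g^j,p^j-c\rangle=0$.

Suppose $x^{j-1}\in U_1$. By (6.1) and convexity along rays, $x^j$ and $w^j$ lie within $\vartheta/\alpha<r$ of $x^{j-1}$. Hence $|\langle g^j,x^j-c\rangle|\le2\vartheta^2/\alpha$. Also $A_{x^{j-1},x^j}\le3\vartheta^2/\alpha$ on $U_1$, by Lemma 6.1(a).

Put $G^k=\sum_{j\le k}g^j$. If $k\le N$ and $x^0,\dots,x^{k-1}\in U_1$, summation gives
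$$\big|H(z,x^0)-H(z,x^k)-\langle G^k,z-c\rangle\big|\le\Delta\qquad\forall z\in U_1 . \tag{6.3}$$
We use (6.3) three times.

- With $z=c$, it gives $H(c,x^k)\le\alpha r^2/8$. So $|x^k-c|\le r/2$ by Lemma 6.1(b). By induction, $x^k\in U_1$ for all $k\le N$.
- With $z=c+\frac r2G^k/|G^k|$, it gives $|G^k|\le2(H_0+\Delta)/r$.
- With $z=x^k$ and $s_k=|J(x^k-c)|$, it gives $\frac\alpha2|x^k-x^0|^2\le|G^k|s_k+\Delta$.

Projecting onto $E$ shows that $|x^k-x^0|\ge\rho-s_k$. Hence either $s_k\ge\rho/2$ or $|G^k|s_k\ge\alpha\rho^2/16$. In both cases $s_k$ has a positive lower bound independent of $k$ and $N$. The ball of radius $r$ about $x^k$ lies in $C$, so the gap is at least $r\tau s_k/\sqrt N$. ∎

In particular, for $n\ge2$ the Funk proximal distance has no induced distance.

### 6.2. The logarithmic-quadratic method

The order in Theorem 6.2 is attained by the method of Auslender, Teboulle and Ben-Tiba [4]. Ergodic estimates for related schemes appear in [25].

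Let $C=\{x:s(x)>0\}$ be bounded, where $s:\mathbb R^n\to\mathbb R^m$ is affine, and let $D$ be the Euclidean diameter of $s(C)$. For $\nu>\mu>0$, put
$$\beta(h,a)=\tfrac\nu2h^2+\mu a^2\Big(\frac ha-\log\big(1+\frac ha\big)\Big),\qquad d(x,y)=\sum_i\beta\big(s_i(x)-s_i(y),s_i(y)\big),$$
with $\beta(h,a)=+\infty$ for $h\le-a$.

**Theorem 6.3.** *Under (H1), the exact method (1.2) with this distance satisfies*
$$\operatorname{Gap}(x^k,u^k)\le10\,\frac{\nu+\mu}{\nu-\mu}\,\frac{\lambda\nu D^2}{\sqrt k}.$$

*Proof.* Put $h^k=s(x^k)-s(x^{k-1})$. In coordinate $i$, write $a=s_i(x^{k-1})$, $b=s_i(x^k)$, $h=b-a$ and $g=g^k_i=h(\nu+\mu a/b)$. Equation (1.2) says that
$$\langle u^k,x^k-z\rangle=\lambda\langle g^k,s(z)-s(x^k)\rangle\qquad\forall z. \tag{6.4}$$
Since $g=(\nu+\mu)h-\mu h^2/b$, every $\sigma\ge0$ satisfies the inequality of [4]:
$$2g(\sigma-b)\le(\nu+\mu)\big((\sigma-a)^2-(\sigma-b)^2\big)-(\nu-\mu)h^2 .$$
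This shows that $d$ has an induced distance. Taking $\sigma=s_i(c)$ with $c\in S$ and summing gives $\sum_k|h^k|^2\le QD^2$, where $Q=(\nu+\mu)/(\nu-\mu)$.

Define $V(a,g)=\sup_{h'}\{gh'-\beta(h',a)\}$ and $W_k=\sum_iV(s_i(x^k),g_i^k)$. We have
$$\beta(h',a)=h'^2\Big(\frac\nu2+\mu\int_0^1\frac{\tau\,d\tau}{1+\tau h'/a}\Big). \tag{6.5}$$
So $\beta(h',\cdot)$ is nondecreasing for $h'>0$ and nonincreasing for $h'<0$. The supremum defining $V$ may be restricted to $h'$ with the sign of $g$, which is the sign of $b-a$. Hence $V(b,g)\le V(a,g)=gh-\beta(h,a)$. By (6.4) and the monotonicity of $T$, for $k\ge2$,
$$W_k\le\langle g^k,h^k\rangle-d(x^k,x^{k-1})\le\langle g^{k-1},h^k\rangle-d(x^k,x^{k-1})\le W_{k-1}.$$

If $b\ge a/2$, then $V(b,g)\le g^2/(2\nu)\le\frac92\nu h^2$. If $b<a/2$, then $V(b,g)\le|g|b\le3\nu h^2$. Therefore
$$kW_k\le\sum_{j\le k}W_j\le\tfrac92\nu QD^2 .$$
For $z\in\bar C$, test the definition of $W_k$ at $\tau(s(z)-s(x^k))$, with $\tau=1/(2\sqrt k)$. By (6.5), $\beta(h',b)\le\frac32\nu h'^2$ for $h'\ge-b/2$. So
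$$\langle g^k,s(z)-s(x^k)\rangle\le W_k/\tau+\tfrac32\nu\tau D^2\le10\nu QD^2/\sqrt k .$$
Conclude by (6.4). ∎

### 6.3. Arbitrary strongly convex distances

**Proposition 6.4.** *Let $d$ be any proximal distance that is strongly convex for $\|\cdot\|$ with modulus $\alpha$. Put $\rho=\max_{c\in\bar C}\|c-x^0\|$. For every $N$ there is a constant mapping $T\equiv u$ for which the exact method satisfies*
$$\operatorname{Gap}(x^N,u)\ge\frac{\lambda\alpha\rho^2}{4N}.$$

*Proof.* Let $c$ attain $\rho$. Choose $u$ with $\|u\|_*=\lambda\alpha\rho/(2N)$ and $\langle u,x^0-c\rangle=\rho\|u\|_*$. Each step has length at most $\|u\|_*/(\lambda\alpha)$. Hence $\|x^N-x^0\|\le\rho/2$, and $\langle u,x^N-c\rangle\ge\rho\|u\|_*/2$. ∎

Thus the order in Theorem 4.2 is optimal. If the unit ball is a smallest ball containing $C$, then $\rho\ge\frac12$. In that case the constant is also optimal up to a factor $O(\kappa)$ among distances with the same modulus.

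## 7. Conclusions and future work

For monotone variational inequalities on bounded sets, the choice of distance determines the order of the interior proximal method. Among strongly convex distances in dimension at least two, an induced distance limits the last iterate to order $k^{-1/2}$, while the Funk proximal distance attains the optimal order $k^{-1}$. Linear and nonlinear constraints are handled by one argument.

The results have the following limits.

- The estimates count proximal steps or evaluations of $T$. Evaluating $P$ may cost more than a Euclidean projection, and we have not optimized the constants.
- Monotonicity is used in (4.4), so nothing is claimed for pseudomonotone or quasimonotone mappings. Theorem 5.3 answers the forward-backward question of [22] only in the monotone Lipschitz case.
- We have not proved convergence of the whole sequence for non-Euclidean norms without an error bound.
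- We have not treated unbounded sets, or variable parameters in the interior version.
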